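# Debts in Games With Restricted Cooperation

Claude

*Autonomous unpublished manuscript*

*Abstract:* When cooperation is restricted, every core vector of a game with non-negative values may give some players a negative payoff. Faigle (1989) showed that this cannot happen if the feasible coalitions are closed under intersection and complementation. We determine how far this hypothesis can be weakened. Let the empty and the grand coalition be feasible, let the latter have value 1, and let all values lie in $[0,1]$. For balanced $n$-person games, the largest unavoidable total debt is $\Theta(\sqrt n)$ for families closed under symmetric difference, $n-2$ for union and intersection, $\lfloor (n-1)^2/4\rfloor$ for intersection, $\Theta(n^3)$ for union, and $n^{n/2+o(n)}$ for complementation or no condition. Together with Faigle's case, this covers every Boolean closure condition. We also show that the families on which all non-negative balanced games have non-negative core vectors are exactly those that come from 2-level polytopes.

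*Zusammenfassung:* Bei beschränkter Kooperation kann jeder Kernvektor eines Spiels mit nichtnegativen Werten negative Auszahlungen enthalten. Für normierte balancierte Spiele, in denen die leere und die große Koalition zulässig sind, bestimmen wir das Wachstum der unvermeidbaren Gesamtschuld unter jeder Booleschen Abschlussbedingung. Außerdem charakterisieren wir durch 2-Level-Polytope die Koalitionssysteme, auf denen jedes nichtnegative balancierte Spiel einen nichtnegativen Kernvektor besitzt.

*Key words:* restricted cooperation, positive core, closure conditions, 2-level polytopes.

## 1 Introduction

In the model of Faigle (1989), only a prescribed family $F$ of coalitions can form. A player who cannot stand alone may then have to pay for the stability of the others: a game with non-negative values can have a non-empty core that contains no non-negative vector. Faigle's Proposition 7 excludes this if $F$ is closed under intersection and complementation, that is, if $F$ is an algebra.

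Natural restrictions rarely produce algebras. Suppose the players are bound by treaties. If a treaty obliges a player to join whenever one other player does, then $F$ is closed under union and intersection. If it obliges him to join whenever a whole group does, only closure under intersection is guaranteed. If it lets him join only in the company of some member of a group, only closure under union is guaranteed. We ask how much debt such restrictions can force on $n$ players when no coalition is worth more than the grand coalition. For these three kinds of treaties the answers have the orders $n$, $n^2$ and $n^3$.

Much of the later work on such cores concerns their unboundedness. Derks and Gilles (1995) describe the unbounded directions for families closed under union and intersection, and Derks and Reijnierse (1998) characterize boundedness; see the survey of Grabisch (2013). These results concern how negative a core vector *can* be, whereas we ask how negative it *must* be. A related qualitative question is whether a measure on a set system extends to a non-negative measure on all subsets. De Simone, Navara and Pták (2015) study it for systems closed under symmetric difference. We know of no earlier sharp bounds on the unavoidable debt.

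Section 2 proves a partition theorem for families closed under intersection. It yields the quadratic and the cubic upper bound in Section 3, where we construct matching examples and then treat all other Boolean closure conditions. No Boolean condition weaker than Faigle's excludes debts. Nevertheless, many families other than algebras exclude them, and Section 4 identifies these with the 2-level polytopes. Convex games are considered in Section 5.

## 2 A Partition Theorem

Let $S$ be a set with $n$ elements. We write $1_A$ for the indicator vector of $A\subseteq S$ and put $x(A)=\sum_{s\in A}x_s$ for $x\in\mathbb R^S$. *All families of subsets in this paper are assumed to contain $\emptyset$ and $S$.* If the family $G$ is closed under intersection, $\langle Y\rangle$ denotes its smallest member containing $Y$.

*Theorem 1:* Let $G$ be closed under intersection. Then there are a partition of $S$ into non-empty members $X_1,\dots,X_k$ of $G$ and a non-negative integer vector $\tau\in\mathbb R^S$ such that for every $i$,

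$$\tau(X_i)=|X_i|-1,$$

$$\tau(A)\ge |A|\quad\text{for all } A\in G \text{ with } A\subsetneq X_i .$$

*Proof:* Start with the partition of $S$ into singletons. As long as there are two classes $Y,Y'$ with $\langle Y\rangle\cap\langle Y'\rangle\ne\emptyset$, put a token on an element of this intersection and merge $Y$ and $Y'$. Let $X_1,\dots,X_k$ be the final classes and $\tau_s$ the number of tokens on $s$.

The sets $\langle X_i\rangle$ are pairwise disjoint and the $X_i$ cover $S$. Hence $X_i=\langle X_i\rangle\in G$. The class $X_i$ is formed by $|X_i|-1$ merges, each of which puts its token into $X_i$. This gives the equation.

Now let $A\in G$ be a proper subset of $X_i$. The number of classes contained in $A$ is $|A|$ at the start and $0$ at the end. It changes only at a merge involving a class $Y\subseteq A$, and then it drops by exactly one. The token of such a merge lies in $\langle Y\rangle\subseteq A$. Thus $\tau(A)\ge|A|$. □

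## 3 Debts

A *game* on the family $F$ is a function $v:F\to\mathbb R$ with $v(\emptyset)=0$. Its *value* is $v_0=v(S)$ and its *core* is

$$C(v)=\{x\in\mathbb R^S: x(S)=v_0,\ x(A)\ge v(A)\text{ for all }A\in F\}.$$

The game is *positive* if $v\ge0$, *balanced* if $C(v)\neq\emptyset$, and *completely balanced* if $C(v)$ contains a non-negative vector. By Theorem 4 of Faigle (1989), this agrees with his terminology.

*Definition:* The *debt* of a vector $x$ is $\sum_s\max(0,-x_s)$. The *debt* $\delta(v)$ of a balanced game is the minimum debt of a vector in $C(v)$.

The minimum is attained, being the optimum of a linear program. So $v$ is completely balanced exactly when $\delta(v)=0$. Note that the debt of $x$ equals the sum of its positive components minus $x(S)$.

Already on $F=\{\emptyset,A,S\}$ the debt is unbounded if $v(A)$ may be arbitrarily large. We therefore call $v$ *normalized* if

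$$0\le v(A)\le v_0=1\quad\text{for all }A\in F.$$

A Boolean function acts on coalitions by being applied componentwise to their indicator vectors. For a set $\Omega$ of such operations and $n\ge3$, let $D_n(\Omega)$ be the supremum of $\delta(v)$ over all normalized balanced $n$-person games whose family is closed under $\Omega$.

Two players are *twins* if they belong to the same feasible coalitions. Merging twins or duplicating a player changes neither the closure properties nor the debt of a game. Hence $D_n(\Omega)$ is non-decreasing in $n$, and *in proofs of upper bounds we may assume that there are no twins*.

If a family without twins is closed under intersection, each of its minimal non-empty members is a singleton. Otherwise, intersecting it with a member that separates two of its players would give a smaller one.

*Theorem 2:* $D_n(\cap)=\lfloor (n-1)^2/4\rfloor$.

*Proof:* Apply Theorem 1 to $F$, choose $x^0\in C(v)$ and put $c_i=x^0(X_i)$. Since the $X_i$ are feasible, $c_i\ge0$ and $\sum c_i=1$. Let

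$$I=\{s:\{s\}\in F\},\qquad \alpha=|I|,\qquad \alpha_i=|I\cap X_i|.$$

Every non-empty feasible coalition meets $I$, so $\alpha_i\ge1\ge c_i$. Define

$$x_s=1_I(s)+(\alpha_i-c_i)(\tau_s-1)\quad\text{for } s\in X_i .$$

Then $x(X_i)=c_i$, and $x(A)\ge1$ for every non-empty feasible $A\subsetneq X_i$.

For any $A\in F$, all the sets $A\cap X_i$ are feasible. If each of them is empty or equal to $X_i$, then $x(A)=x^0(A)\ge v(A)$. Otherwise $x(A)\ge1\ge v(A)$. Thus $x\in C(v)$.

A player $s\in I\cap X_i$ has $x_s\geq0$, because either $\tau_s\ge1$, or $X_i=\{s\}$ and $x_s=c_i$. Any other player of $X_i$ owes at most

$$\alpha_i-c_i\le\sum_j(\alpha_j-c_j)=\alpha-1 .$$

Therefore $\delta(v)\le(\alpha-1)(n-\alpha)\le\lfloor (n-1)^2/4\rfloor$.

For the lower bound, let $S=\{a_1,\dots,a_\alpha\}\cup B$ with $|B|=\beta=n-\alpha\ge1$. Besides $\emptyset$ and $S$, let the singletons $\{a_i\}$ and the sets $\{a_1\}\cup B'$ with $B'\subsetneq B$ be feasible. This family is closed under intersection. Give every non-empty member the value 1. The game is balanced, since we may pay $1-\alpha$ to each player of $B$, pay $1+(\alpha-1)(\beta-1)$ to $a_1$, and pay 1 to everybody else.

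Every core vector $x$ has $x(\{a_1\}\cup B)\le 2-\alpha$. Removing one player $b\in B$ from this set leaves a coalition that receives at least 1. Hence $x_b\le1-\alpha$, and $\delta(v)\ge(\alpha-1)\beta$. Now choose $\alpha-1=\lfloor (n-1)/2\rfloor$. □

Passing to complements exchanges union and intersection, but it does not preserve the size of the debts.

*Theorem 3:* For $n\ge12$,

$$\left(\frac{n-3}{18}\right)^3\le D_n(\cup)\le n^3 .$$

*Proof:* Let $G=\{S\setminus A:A\in F\}$ and $w(U)=1-v(S\setminus U)$. Normalized games on families closed under union thus correspond to functions $w:G\to[0,1]$ with $w(\emptyset)=0$ and $w(S)=1$, where $G$ is closed under intersection. The core is described by

$$x(S)=1,\qquad x(U)\le w(U)\quad\text{for all }U\in G .$$

For the upper bound, apply Theorem 1 to $G$. Let $I=\{s:\{s\}\in G\}$ and $\alpha_i=|I\cap X_i|\ge1$. Choose $x^0\in C(v)$ and put $c_i=x^0(X_i)\le1$. The sum $M$ of the positive $c_i$ satisfies $M\le n$, and $c_i\ge-M$ for all $i$. Define

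$$x_s=-M\,1_I(s)-(M\alpha_i+c_i)(\tau_s-1)\quad\text{for }s\in X_i .$$

Then $x(X_i)=c_i$. Since $M\alpha_i+c_i\ge0$, every non-empty member $U\subsetneq X_i$ of $G$ has $x(U)\le-M$. Consequently, any $U\in G$ either is a union of sets $X_i$ and has $x(U)=x^0(U)$, or has $x(U)\le M-M=0$. So $x\in C(v)$. All components of $x$ are at most $n^2+1$, and hence its debt is at most $(n-1)(n^2+1)\le n^3$.

For the lower bound, let $m$ be a power of 2. Let $Z$ be a vector space over $GF(2)$ with $4m$ elements, and let $Z_1,\dots,Z_m$ be distinct linear hyperplanes of $Z$. Thus $|Z_i|=2m$ and $|Z_i\cap Z_j|=m$ for $i\ne j$. With $K=m^2+1$, we take the following $9m+3$ players and payoffs $x^*$.

| Players | Payoff of each |
|---|---|
| the elements $z\in Z$ | $1$ |
| a set $Z'$ of partners $z'$, one for each of $3m$ chosen $z\in Z$ | $-1$ |
| $y,a_1,\dots,a_m$ | $-m$ |
| $b_0,b_1,\dots,b_m$ | $K$ |
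| $d$ | $-mK$ |

Put $W=Z\cup Z'\cup\{y\}$ and $Y=\{d,b_0,\dots,b_m\}$. Then $x^*(W)=0$, $x^*(Y)=K$ and $x^*(S)=1$. Let $G$ consist of $\emptyset$, $S$ and all intersections of sets of the following types:

1. the singletons $\{z\}$ with $z\in Z$, and the pairs $\{z,z'\}$;
2. the sets $Y\setminus\{b_j\}$;
3. the sets $Z_i\cup\{y,a_i\}$;
4. the sets $S\setminus\{z\}$ with $z\in Z$, and $S\setminus W$.

We claim that $x^*(U)\le1$ for every such intersection $U\ne\emptyset$. Consider the lowest type occurring in it.

- For type 1, $U$ contains at most one player with positive payoff, and that payoff is 1.
- For type 2, note that sets of type 3 are disjoint from $Y$ and sets of type 4 contain $Y$. So $U$ consists of $d$ and at most $m$ of the $b_j$, and $x^*(U)\le0$.
- For type 3, we have $U\subseteq\{a_i\}$ if $S\setminus W$ occurs. Otherwise $y\in U$. If only one index $i$ occurs, then also $a_i\in U$. If several occur, then $|U\cap Z|\le m$. In each case $x^*(U)\le0$.
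- For type 4, the complement of $U$ is $W$ or a subset of $Z$, and so has non-negative payoff.

Hence $w(U)=\max(0,x^*(U))$ defines a normalized game with $x^*$ in its core.

Let $x$ be any core vector of this game. The sets $\{z\}$ and $S\setminus\{z\}$ force $x_z=1$ for $z\in Z$, and then the pairs force $x_{z'}\le-1$. The set $S\setminus W$ gives $t:=x(W)\ge0$. It follows that $x_y\ge t-m$, and so the sets of type 3 yield $x_{a_i}\le-m-t$. Thus

$$x(Y)\ge1-t+m(m+t)\ge K .$$

Finally, $x(Y\setminus\{b_j\})\le0$ implies first $x_{b_j}\ge K$ for all $j$, and then $x_d\le-mK$. The debt therefore exceeds $m^3$. It remains to take the largest power $m$ of 2 with $9m+3\le n$. □

If both operations are available, the debt is only linear.

*Proposition 4:* $D_n(\cap,\cup)=n-2$.

*Proof:* Order the players by $s\le t$ if $s\in\langle\{t\}\rangle$. Each component $X_1,\dots,X_k$ of the comparability graph is a union of sets $\langle\{t\}\rangle$ and thus feasible. Let $c_i=x^0(X_i)\ge0$ for some $x^0\in C(v)$.

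Choose a spanning tree in each component. Starting from zero payoffs, transfer one unit from $t$ to $s$ for each tree edge with $s<t$. Then pay $c_i$ to a maximal player of $X_i$. Call the result $x$.

No transfer leaves a feasible coalition $A$. If $A$ splits a component, some transfer enters $A$, and $x(A)\ge1$. Otherwise $x(A)=x^0(A)$. So $x\in C(v)$, and its debt is at most $n-k$. If $k=1$ and there are at least two players, the payment $c_1=1$ goes to a player who owes at least 1, and the debt is at most $n-2$ in this case too.

Conversely, fix a player $b$. Let $F$ consist of $S$ and all subsets of $S\setminus\{b\}$, with value 1 on the non-empty ones. This game has debt $n-2$. □

The remaining cases rest on two known constructions. The first is the standard bent function of Rothaus (1976). We write $\triangle$ for the symmetric difference.

*Proposition 5:* $D_n(\triangle)\le(\sqrt n-1)/2$, with equality if $n$ is a power of 4.

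*Proof:* Since $S\in F$, complements are feasible. So each core vector satisfies $0\le x(A)\le1$ on $F$. Choose $A\in F$ uniformly at random and put $\varepsilon_s=2\cdot1_A(s)-1$. As $F$ is a group and there are no twins, any two players are separated by exactly half of its members. Hence $E(\varepsilon_s\varepsilon_t)=0$ for $s\ne t$, and

$$\sum_sx_s^2=E\Big(\sum_s\varepsilon_sx_s\Big)^2=E(2x(A)-1)^2\le1 .$$

The debt $(\sum_s|x_s|-1)/2$ is therefore at most $(\sqrt n-1)/2$.

For $n=4^k$, let $S=GF(2)^k\times GF(2)^k$, and let $F$ consist of $\emptyset$, $S$ and the affine hyperplanes. The vector $x^*_{(p,q)}=2^{-k}(-1)^{p\cdot q}$ satisfies

$$\sum_{p,q}x^*_{(p,q)}(-1)^{a\cdot p+b\cdot q}=(-1)^{a\cdot b}\quad\text{for all }a,b .$$

So $v(A)=x^*(A)$ is a normalized game with values 0 and 1. Every core vector agrees with $x^*$ on $F$, because complements are feasible. As the characters span $\mathbb R^S$, we obtain $C(v)=\{x^*\}$. Finally, $\sum_s|x^*_s|=\sqrt n$. □

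The second construction is due to Alon and Vũ (1997): there are invertible $k\times k$ matrices with entries 0 and 1 whose inverses have an entry of absolute value at least $k^{k/2}2^{-O(k)}$. We write $\neg$ for complementation.

*Proposition 6:* $n^{n/2}2^{-O(n)}\le D_n(\neg)\le D_n(\emptyset)\le n^{n/2+1}$.

*Proof:* Take such a matrix with $k=n-1$. Regard its rows as subsets of $\{1,\dots,n-1\}$, and let $F$ consist of these, their complements in $S=\{1,\dots,n\}$, $\emptyset$ and $S$. Extend the column of the inverse containing the large entry to a vector $x^*$ with $x^*(S)=1$. Then $v(A)=x^*(A)$ has values 0 and 1, and $C(v)=\{x^*\}$. The debt of $x^*$ is at least the absolute value of that entry minus 1.

For the upper bound, choose $r$ players whose columns form a basis for the column space of the coalition-player incidence matrix. The core vectors supported on these players form a non-empty pointed polyhedron. A vertex solves a non-singular $r\times r$ system with coefficients 0 and 1 and right-hand side in $[0,1]^r$. By Cramer's rule and Hadamard's inequality, its components have absolute value at most $r^{r/2}$. □

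*Theorem 7:* For every set $\Omega$ of Boolean operations, closure under $\Omega$ is equivalent, for families containing $\emptyset$ and $S$, to one of the following conditions.

| Closure under | $D_n(\Omega)$ |
|---|---|
| intersection and complementation | $0$ |
| symmetric difference | $\Theta(\sqrt n)$ |
| intersection and union | $n-2$ |
| intersection | $\lfloor (n-1)^2/4\rfloor$ |
| union | $\Theta(n^3)$ |
| complementation, or no operation | $n^{n/2+o(n)}$ |

The lower bounds hold already for games with values 0 and 1.

*Proof:* The first row is Proposition 7 of Faigle (1989), and the others were proved above. The completeness of the list is a special case of the classification of Post (1941). We recall the argument. Since $\emptyset,S\in F$, constants may be substituted for variables.

Suppose all operations are monotone, so that they are composed of constants, $\cap$ and $\cup$. An operation that is neither constant nor a disjunction of variables has a minimal true point with at least two ones. Substituting constants then produces $\cap$. Dually, an operation that is neither constant nor a conjunction of variables produces $\cup$. This leaves the four conditions formed from $\cap$ and $\cup$.

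A non-monotone operation produces complementation. If all operations are affine over $GF(2)$, we obtain closure under $\triangle$ or under $\neg$, according as some operation depends on at least two variables or none does. Otherwise take a minimal monomial of degree at least two in a non-affine operation. Set the variables outside it to 0 and all but two inside it to 1. The result has the form $pq+ap+bq+c$, and together with complementation it produces $\cap$. □

## 4 Completely Balanced Games

We now drop the normalization and ask for all families on which the conclusion of Faigle's Proposition 7 holds. Let $L$ be the linear span of the vectors $1_A$, $A\in F$, and let $r=\dim L\le n$.

A polytope is *2-level* if, for every facet, the affine function defining the facet takes only one non-zero value on the vertices. Aprile, Cevallos and Faenza (2018) discuss many examples. The equivalence of (b) and (c) below is the $0/1$ case of the characterization of slack matrices by Gouveia et al. (2013). We include its short proof.

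*Theorem 8:* The following are equivalent:

(a) Every positive balanced game on $F$ is completely balanced.

(b) Every non-negative vector in $L$ is a non-negative combination of the vectors $1_A$, $A\in F$.

(c) There are a 2-level polytope $P$ and a map $\varphi$ from $S$ onto its vertex set such that every $1_A$ with $A\in F$ is an affine function of $\varphi(s)$, and $\{s:\varphi(s)\notin H\}\in F$ for every facet $H$ of $P$.

Moreover, if these conditions fail and $r\ge3$, then some positive balanced game on $F$ with $v_0=1$ has debt at least $1/(r-2)$.

*Proof:* Assume (b), and let $x$ be in the core of a positive game. Then $h\cdot x\ge0$ for all $h\in L\cap\mathbb R^S_+$. The dual of this cone is $L^\perp+\mathbb R^S_+$. Hence some $y\ge0$ agrees with $x$ on all feasible coalitions, which proves (a).

Now assume that (b) fails. Suppose first that there is a vector $z$ with $z(S)=0$ that is non-negative on $F$ and positive on some $A_0\in F$. Fix a player $s$. The games $v(A)=Nz(A)+1_A(s)$ with $N>0$ are positive and balanced, have value 1, and have debt at least $Nz(A_0)-1$. This is arbitrarily large.

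So suppose that no such $z$ exists. Choose a counterexample $h$ to (b) with minimal support, scaled so that its largest component is $h_t=1$. The support of $h$ contains no non-empty feasible $A$, since subtracting a multiple of $1_A$ would give a counterexample with smaller support. Therefore the zeros of $h$ include a minimal set $T$ meeting every non-empty feasible coalition. For each $s\in T$ there is an $A_s\in F$ with $A_s\cap T=\{s\}$. The vectors $1_{A_s}$ and $h$ are linearly independent, so $|T|\le r-1$.

The vector $x^*=1_T-1_{\{t\}}$ is non-negative on $F$ and satisfies $h\cdot x^*=-1$. In particular, it does not vanish on all of $F$. Since it cannot serve as $z$, we have $x^*(S)=|T|-1>0$. Consider the positive balanced game

$$v(A)=\frac{x^*(A)}{|T|-1}.$$

Every core vector $x$ agrees with $v$ on $F$, for otherwise $x-x^*/(|T|-1)$ could serve as $z$. Thus $h\cdot x=-1/(|T|-1)$. Because $0\le h\le1$, the debt of $x$ is at least $1/(|T|-1)\ge1/(r-2)$. This proves that (a) implies (b), and also the last assertion.

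Assume (b) again. Put $\varphi(s)=(1_A(s))_{A\in F}$, and let $P$ be the convex hull of these $0/1$ points. The affine functions of $\varphi(s)$ are the elements of $L$. If $h\ge0$ defines a facet $H$, then (b) gives a non-empty $A\in F$ inside the support of $h$. The affine function $1_A$ vanishes on $H$ and hence is proportional to $h$. This proves (c).

Conversely, under (c) every non-negative $h\in L$ is a non-negative affine function on $P$. It is therefore a non-negative combination of the constant 1 and the functions defining the facets. All of these are positive multiples of indicator vectors of feasible coalitions. □

*Example 9:* The bound $1/(r-2)$ cannot be improved. Let $n\ge3$, and let $F$ consist of all subsets except one singleton $\{t\}$. Then $r=n$ and (b) fails. In a core vector of a positive game with $v_0=1$, only $x_t$ can be negative. Since $x_s\ge-x_t$ for all $s\ne t$, the debt is at most $1/(n-2)$. □

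Algebras correspond to simplices in Theorem 8. For a different example, let the players be the stable sets of a graph. For every vertex, admit the coalition of stable sets containing it, and for every clique, the coalition of stable sets missing it. Non-negativity and clique inequalities describe the stable set polytope exactly when the graph is perfect (Chvátal 1975). Hence this family satisfies (a) if and only if the graph is perfect.

An algebra without twins has $n$ minimal non-empty members. In general, far fewer suffice to exclude debts.

*Corollary 10:* If $F$ has no twins and satisfies the conditions of Theorem 8, then it has at least $3\log_3n$ minimal non-empty members. This bound is attained for $n=3^k$, $k\ge1$.

*Proof:* By (b), every non-empty set with indicator vector in $L$ contains a minimal non-empty feasible coalition. By induction it is a disjoint union of such coalitions. This applies to the feasible coalitions and to their complements.

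In particular, a player $s$ is determined by the collection $K_s$ of minimal coalitions containing him. If a minimal coalition $B$ is not in $K_s$, decomposing $S\setminus B$ gives a member of $K_s$ disjoint from $B$. So $K_s$ is a maximal clique in the intersection graph of the minimal coalitions. A graph with $m$ vertices has at most $3^{m/3}$ maximal cliques (Moon and Moser 1965), and the bound follows.

For equality take $S=\{1,2,3\}^k$ with the $3k$ coalitions $\{s:s_i=j\}$. The corresponding polytope is a product of triangles. □

## 5 Convex Games

Two coalitions *cross* if they intersect, neither contains the other, and their union is not $S$. Faigle (1989) calls a game *convex* if, for all crossing $A,B\in F$, the sets $A\cap B$ and $A\cup B$ are feasible and

$$v(A)+v(B)\le v(A\cap B)+v(A\cup B).$$

Convexity does not exclude debts. Let $F$ consist of $\emptyset$, $S$ and $n-1$ singletons, and give each non-empty member the value 1. No coalitions cross, so this game is convex. It is balanced and has debt $n-2$. Thus the second assertion of Faigle's Theorem 13, by which a balanced convex game with $v_0\ge0$ would be completely balanced, needs an additional hypothesis.

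Part (a) below supplies it. The condition is the one in Faigle's Proposition 12, and its extension to crossing families is in substance contained in the theory of Fujishige (1984). Part (b) shows that the example is extremal.

*Proposition 11:* Let $v$ be a balanced convex game with $n\ge2$ players.

(a) $v$ is completely balanced if and only if $\sum_iv(A_i)\le v_0$ for all pairwise disjoint $A_1,\dots,A_k\in F$.

(b) If $v$ is normalized, then $\delta(v)\le n-2$.

*Proof:* Call $A\in F$ *tight* for $x\in C(v)$ if $x(A)=v(A)$. By convexity, the union and the intersection of crossing tight coalitions are tight. If every tight coalition containing $a$ also contains $b$, then a small transfer from $a$ to $b$ keeps $x$ in the core.

The condition in (a) is clearly necessary. Conversely, let $x\in C(v)$ have minimum debt, and suppose $x_b<0$. The maximal tight coalitions $A_1,\dots,A_k$ avoiding $b$ do not cross and hence are pairwise disjoint. They cover every player $a$ with $x_a>0$, since otherwise a transfer from $a$ to $b$ would reduce the debt. So $\sum_iv(A_i)=\sum_ix(A_i)>v_0$.

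For (b), choose $x\in C(v)$ minimizing $\sum_s\max(0,x_s-1)$, and suppose $x_a>1$. The minimal tight coalitions $A_1,\dots,A_k$ containing $a$ do not cross and hence have pairwise disjoint complements. Their intersection $R$ satisfies

$$x(R)=1-\sum_i\bigl(1-v(A_i)\bigr)\le1 .$$

Thus some $b\in R$ has $x_b<0$, and a small transfer from $a$ to $b$ contradicts the choice of $x$. All components of $x$ are therefore at most 1. If one of them is negative, the positive ones sum to at most $n-1$, and the debt is at most $n-2$. □

## References

- Alon N, Vũ VH (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journ Combin Theory A* 79:133–160
- Aprile M, Cevallos A, Faenza Y (2018) On 2-level polytopes arising in combinatorial settings. *SIAM Journ Discrete Math* 32:1857–1886
- Chvátal V (1975) On certain polytopes associated with graphs. *Journ Combin Theory B* 18:138–154
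- De Simone A, Navara M, Pták P (2015) States on systems of sets that are closed under symmetric difference. *Math Nachrichten* 288:1995–2000
- Derks J, Gilles RP (1995) Hierarchical organization structures and constraints on coalition formation. *International Journ of Game Theory* 24:147–163
- Derks J, Reijnierse H (1998) On the core of a collection of coalitions. *International Journ of Game Theory* 27:451–459
- Faigle U (1989) Cores of games with restricted cooperation. *Zeitschrift für Operations Research* 33:405–422
- Fujishige S (1984) Structures of polyhedra determined by submodular functions on crossing families. *Math Programming* 29:125–141
- Gouveia J, Grappe R, Kaibel V, Pashkovich K, Robinson RZ, Thomas RR (2013) Which nonnegative matrices are slack matrices? *Linear Algebra Appl* 439:2921–2933
- Grabisch M (2013) The core of games on ordered structures and graphs. *Annals of Operations Research* 204:33–64
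- Moon JW, Moser L (1965) On cliques in graphs. *Israel Journ Math* 3:23–28
- Post EL (1941) *The two-valued iterative systems of mathematical logic*. Princeton University Press, Princeton
- Rothaus OS (1976) On "bent" functions. *Journ Combin Theory A* 20:300–305
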